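# On the trade-off between the dimension of LFT models and the conservatism of the scaled small-gain test

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct discrete-time Linear Parameter-Varying (LPV) systems with one state and polynomial dependence on at most $s$ scheduling variables, which have Linear Fractional Transformation (LFT) models of dimension at most $s$. On a suitable large LFT, the scaled small-gain test (constant $D$-scalings) certifies two thirds of their stability margin. However, certifying a prescribed positive fraction of the margin, however small, requires dimension $2^{\Omega(s)}$. This holds for every input-output equivalent LFT whose uncertainty block consists of the shift and of repeated scheduling variables. We also prove a matching upper bound $2^{O(s)}$ for all systems which have an LFT of dimension at most $s$ and at most $s$ inputs, outputs and scheduling variables.

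## I. Introduction

Petreczky, Alkhoury and Mercère [1] study LPV systems whose matrices are affine in a nonlinear function $\psi$ of the scheduling variables (FALPVs). Given an LFT realization of $\psi$, they transform a minimal FALPV into a minimal LFT whose uncertainty block is linear in the scheduling variables. Minimality of LFTs is meant in the formal sense, in which the uncertainty operators do not commute. Since scheduling variables do commute, different realizations of $\psi$ lead to minimal LFTs with different dimensions and different robustness certificates.

We ask how far the transformation can be improved by a better choice of realization, or by any other construction of the LFT. We measure an LFT by the stability margin which is certified by the structured Lyapunov inequality of [1], i.e., by the small-gain test with constant $D$-scalings. Let $s$ bound the dimension of the smallest LFT and the numbers of inputs, outputs and scheduling variables. We show that, in the worst case, dimension $2^{\Theta(s)}$ is necessary and sufficient for retaining a fixed fraction of a certifiable margin.

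**Motivation** The scaled small-gain test is the basis of classical LFT gain scheduling [2]. The dimension of the LFT determines the size of the matrix inequalities, so one would like an LFT which is both small and not too conservative. Our result rules this out in general, regardless of the computational effort spent on finding the LFT. It uses no complexity-theoretic assumption.

**Related work** Formal realization theory of LFTs is developed in [3], [4], and it is applied to LPV systems in [1], [5]. Examples in [1] show that one FALPV can have formally inequivalent LFTs. The unbounded gap between the structured singular value and its scaling bound [6] concerns a given matrix. Here the LFT may be chosen freely, and a choice with a small gap exists.

The closest results concern contractive realizations on the polydisk. By [7, Theorem 3.4], a rational function which is regular on the closed polydisk and has Agler norm less than one has a finite-dimensional contractive realization. That theorem gives no bound on the dimension. For rational inner functions in the Agler class, Knese [8] gives an upper bound which is exponential in the number of variables, and a function of multidegree $(1,1,1)$ which needs dimension at least $6$. The exponential lower bounds of [9] and [10, Proposition 4.7] are for prescribed non-commutative polynomials. We know of no earlier superpolynomial separation between unconstrained and contractive realizations of a commutative function on the polydisk.

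Several ingredients of our proof are borrowed. The Hadamard forms are variants of Forrelation [11]. The gain from symmetrization is the one familiar from symmetric Fock space [12]. Cutting a matrix product into short pieces is the depth reduction used in [13]. Testing polynomials on graded nilpotent contractions goes back to [14]; see also [15].

## II. Definitions and problem formulation

**Notation** We write $[k]=\{1,\dots,k\}$, and $\varepsilon_a$ for the $a$th standard basis vector. Norms are Euclidean or induced. A *contraction* is a matrix of norm at most $1$. Matrices are real unless stated otherwise.

### A. FALPV models

An FALPV with $N$ scheduling variables is a system

$$
\begin{bmatrix}x(t+1)\\ y(t)\end{bmatrix}=S(p(t))\begin{bmatrix}x(t)\\ u(t)\end{bmatrix},\qquad
S=\begin{bmatrix}\mathscr A&\mathscr B\\ \mathscr C&\mathscr D\end{bmatrix},
$$

whose *system matrix* $S(p)$ is an affine function of $\psi(p)$, $p\in\mathbb R^N$. Its input-output map is taken from the zero initial state. Its *stability margin* is the supremum of those $\lambda$ for which $x(t+1)=\mathscr A(p(t))x(t)$ is exponentially stable, uniformly over the scheduling signals with values in $[-\lambda,\lambda]^N$.

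### B. LFT models and certified margins

A *realization* of a matrix function $\Phi$ is an identity

$$
\Phi(p)=K+H\Delta_p(I-F\Delta_p)^{-1}G,\qquad \Delta_p=\operatorname{diag}[p_1I_{r_1},\dots,p_NI_{r_N}],
$$

valid near $p=0$, where $r_i\ge0$. Its *dimension* is $\sum_i r_i$. It is *contractive* if $\left[\begin{smallmatrix}K&H\\G&F\end{smallmatrix}\right]$ is a contraction. In that case $\|\Phi(p)\|\le1$ on the open complex unit polydisk.

An *LFT* $\mathcal M$ consists of a state dimension $n_x$ and a realization of a system matrix. As in [1], its uncertainty block consists of $n_x$ copies of the shift, followed by $\Delta_{p(t)}$, and $\dim\mathcal M=n_x+\sum_i r_i$. We say that $\mathcal M$ *represents* an FALPV $\Sigma$ if their input-output maps agree for all scheduling signals with values in some neighborhood of $0$. Formal equivalence is not required, and $\mathcal M$ may have more states than $\Sigma$.

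Let $H_x$ and $G_x$ be the rows of $H$ and the columns of $G$ which correspond to the state, and put

$$
\mathsf A_\lambda=\begin{bmatrix}\mathscr A(0)&\lambda H_x\\ G_x&\lambda F\end{bmatrix}.
$$

The blocks of this matrix form a realization of $p\mapsto\mathscr A(\lambda p)$.

**Definition 1.** The LFT $\mathcal M$ is *stable at level* $\lambda>0$ if

$$
\mathsf A_\lambda^TP\mathsf A_\lambda-P<0 \tag{1}
$$

for some $P=\operatorname{diag}[P_0,\dots,P_N]>0$ with blocks of sizes $n_x,r_1,\dots,r_N$. The *certified margin* $\rho(\mathcal M)$ is the supremum of these levels, or $0$ if there is none.

Stability at level $1$ is stability in the sense of [1], [3]. Inequality (1) certifies quadratic stability on $[-\lambda,\lambda]^N$. Our problem is to relate $\rho(\mathcal M)$ to $\dim\mathcal M$, as $\mathcal M$ ranges over all LFTs which represent a given FALPV.

## III. Dimension versus conservatism

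Let $n\ge1$ be an integer, let $d\ge4$ be a power of $4$, and put

$$
m=dn,\qquad D=d^{16},\qquad J=dD .
$$

Let $W$ be the $J\times J$ Kronecker power of $\mathbf 1\mathbf 1^T-2I_4$. Its entries are $\pm1$, its row sums are $\sqrt J$, and $WW^T=JI$. Divide $W$ into $d$ blocks of $D$ rows.

Take four partitions of $[m]$, each into $n$ *groups* of size $d$. Groups from different partitions are regarded as distinct, so there are $4n$ groups. The scheduling variables are the entries of

- a vector $z_\gamma\in\mathbb R^J$ for each group $\gamma$;
- an array $v_j\in\mathbb R^{D\times D}$ for each $j\in[m]$.

Thus $N=4nJ+mD^2\le 3d^{34}n$.

If $j$ is the $k$th element of its group $\gamma$ in the $l$th partition, let $W_{j,l}$ be the $k$th block of $W$, and put $\zeta_{j,l}=W_{j,l}z_\gamma/J\in\mathbb R^D$. Define

$$
q_j=\sum_{a,b\in[D]}v_j(a,b)\,\zeta_{j,1}(a)\,\zeta_{j,2}(b)\,\zeta_{j,3}(a)\,\zeta_{j,4}(b),
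\qquad \psi=d^{2m}\prod_{j=1}^m q_j .
$$

The polynomial $\psi$ is homogeneous of degree $5m$.

**Lemma 1.** **(I)** For any choice of the partitions, the maximum of $|\psi|$ on $[-1,1]^N$ is $\psi(\mathbf 1)=1$. Moreover, $\psi$ has a realization of dimension less than $3d^{34}n$, and $e^{-2m}\psi$ has a contractive realization.

**(II)** The partitions can be chosen so that the following holds. If $c\psi$ has a contractive realization of dimension $r$, with real or complex matrices, then

$$
|c|\le r^{d}\,(250^5/d)^m .
$$

Fix such partitions, and let $\Sigma_{d,n}$ be the FALPV

$$
x(t+1)=\psi(p(t))x(t)+u(t),\qquad y(t)=x(t).
$$

**Theorem 1 (Main result).** The stability margin of $\Sigma_{d,n}$ is $1$, and the following hold.

1. Some LFT of dimension at most $3d^{34}n$ represents $\Sigma_{d,n}$.
2. Some LFT with certified margin greater than $2/3$ represents $\Sigma_{d,n}$.
3. Every LFT $\mathcal M$ which represents $\Sigma_{d,n}$ satisfies
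$$
\rho(\mathcal M)\le 250\,d^{-1/5}\,(\dim\mathcal M)^{1/(5n)} .
$$

The $d$ vectors $\zeta_{j,l}$ belonging to one group cannot all be large, and this is what keeps $\psi$ small. The LFT of Part 1 evaluates the factors $q_j$ one after another, and the scalings do not detect this constraint. The LFT of Part 2 works group by group, at the price of storing a large tensor product. Part 3 shows that an exponential price is unavoidable. The next theorem shows that the price is never more than exponential.

**Theorem 2 (Upper bound).** For every $\theta\in(0,1)$ there is an integer $C$ with the following property. Let $\Sigma$ be an FALPV which is represented by an LFT of dimension at most $s$, and which has $N\le s$ scheduling variables, at most $s$ inputs and at most $s$ outputs. Suppose that some LFT which represents $\Sigma$ is stable at level $\lambda$. Then $\Sigma$ is represented by an LFT $\mathcal M$ with

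$$
\rho(\mathcal M)\ge\theta\lambda,\qquad \dim\mathcal M\le Cs^2\binom{N+Cs}{N}\le 2^{O(s)} .
$$

**Corollary 1.** **(I)** For every $\delta\in(0,2/3]$ there is $c>0$ such that the following holds for all large $s$. Some $\Sigma_{d,n}$ with $N\le s$ is represented by an LFT of dimension at most $s$, while the least dimension of a representing LFT with $\rho\ge\delta$ lies between $2^{cs}$ and $2^{s/c}$.

**(II)** There is an absolute constant $C$ such that the following holds for all $r\ge2$ and $s\ge C\log r$. Some $\Sigma_{d,n}$ is represented by an LFT of dimension at most $s$, while all its LFTs of dimension at most $r$ satisfy $\rho\le C\,(\log r/s)^{1/170}$.

In particular, any transformation whose output has dimension polynomial in $s$ loses a factor $s^{\Omega(1)}$ of the certifiable margin on some systems.

**Remark 1 (Formal minimality).** The LFTs in Parts 1 and 2 of Theorem 1 can both be taken to be outputs of the transformation of [1], and hence formally minimal.

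Indeed, our realizations of $\psi$ are cascades. Their matrices $F$ are strictly triangular up to a permutation, and hence stable. Formal minimization [4] is a blockwise restriction followed by a quotient, and it can be carried out by orthogonal compression in any block-diagonal inner product. It therefore preserves stability and contractivity, and it does not increase the dimension. For the resulting realization $(F,G,H)$, the transformation of [1] gives $\mathsf A_1=\left[\begin{smallmatrix}0&H\\G&F\end{smallmatrix}\right]$, up to isomorphism.

**Remark 2 (Scope).** The lower bound concerns the test (1). We make no claim about $(D,G)$-scalings or full-block multipliers. The number of scheduling variables has to grow, since for fixed $N$ the bound of Theorem 2 is polynomial in $s$. The partitions are obtained by a probabilistic argument, and the constants have not been optimized.

## IV. Proofs

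We start with two lemmas which collect standard facts.

**Lemma 2.** **(a)** If $\Phi_1,\Phi_2$ have realizations of dimensions $r_1,r_2$, then their product and their convex combinations have realizations of dimension $r_1+r_2$. The functions $\Phi_1\otimes I_k$ and $I_k\otimes\Phi_1$ have realizations of dimension $kr_1$. These realizations are contractive if the given ones are.

**(b)** Let $[K_{ij}]_{i,j=1}^2$ be a contraction, and let $I-K_{22}\Phi(0)$ be invertible. A realization of $\Phi$ gives a realization of $K_{11}+K_{12}\Phi(I-K_{22}\Phi)^{-1}K_{21}$ of the same dimension, which is contractive if that of $\Phi$ is.

**(c)** If $\mathsf A_\lambda$ is a contraction and $\|\mathscr A(0)\|<1$, then $\rho(\mathcal M)\ge\lambda$.

*Proof.* For (a) and (b), use series, parallel and feedback interconnections. For a convex combination, split the input and combine the outputs using the square roots of the weights. Contractivity of a component means that its outgoing energy is at most its incoming energy. When these inequalities are added, the interconnecting signals cancel.

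For (c), let $0<\theta<1$ and $\Lambda=\operatorname{diag}[I,\sqrt\theta I]$. Then $\Lambda\mathsf A_{\theta\lambda}\Lambda^{-1}=\Lambda\mathsf A_\lambda\Lambda$. If this contraction preserves the norm of a vector $w$, then both $w$ and $\mathsf A_\lambda w$ lie in the state block. Since $\|\mathscr A(0)\|<1$, this forces $w=0$. Hence (1) holds at level $\theta\lambda$ with $P=\Lambda^2$. ∎

**Lemma 3.** For every LFT with system matrix $S$, there is a matrix $Q$ with orthonormal columns such that $\operatorname{diag}[Q^T,I]\,S\operatorname{diag}[Q,I]$ defines a reachable and observable FALPV with the same input-output map. For two LFTs which represent the same FALPV, these reduced systems differ by a constant change of state coordinates.

*Proof.* Let $\mathcal R$ be the span of the reachable states and $\mathcal O$ the unobservable subspace. Let the columns of $Q$ be an orthonormal basis of $\mathcal R\ominus(\mathcal R\cap\mathcal O)$. The compressed system is the one induced on $\mathcal R/(\mathcal R\cap\mathcal O)$, which proves the first claim.

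By [16], two span-reachable and observable affine LPV systems with the same input-output map are related by a constant state transformation, provided the scheduling set affinely spans its ambient space. As in [1, Section II-A], we apply this with a new scheduling variable. It is formed by a basis, modulo constants, of the span of the entries of both system matrices. ∎

*Proof of Lemma 1 (I).* The $d$ vectors $\zeta_{j,l}$ of a group $\gamma$ are the blocks of $\omega_\gamma=Wz_\gamma/J$, and $\|\omega_\gamma\|\le1$ on $[-1,1]^N$. By the arithmetic-geometric mean inequality, the product of their norms is at most $d^{-d/2}$. By Cauchy–Schwarz, $|q_j|\le\prod_l\|\zeta_{j,l}\|$. There are $4n$ groups, so $|\psi|\le1$. At $p=\mathbf 1$, all entries of $\zeta_{j,l}$ equal $J^{-1/2}$. Hence $q_j=d^{-2}$ and $\psi=1$.

The formula $\omega_\gamma=(W/\sqrt J)\operatorname{diag}(z_\gamma)(\mathbf 1/\sqrt J)$ gives contractive realizations of dimension $J$ of $\omega_\gamma$, of its blocks, and of their transposes. Moreover,

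$$
q_j=(\zeta_{j,3}\otimes\zeta_{j,4})^T\operatorname{diag}(v_j)\,(\zeta_{j,1}\otimes\zeta_{j,2}), \tag{2}
$$

where $\operatorname{diag}(v_j)$ has size $D^2$, and $\zeta\otimes\zeta'=(I_D\otimes\zeta')\zeta$. By Lemma 2(a), $q_j$ has a realization of dimension $2J+2DJ+D^2<3DJ$. Hence $\psi$ has one of dimension less than $3mDJ=3d^{34}n$.

Let $\Pi_k:\mathbb R^J\to\mathbb R^D$ select the $k$th block. For a permutation $\pi$ of $[d]$, define

$$
Q_\pi(w_1\otimes\dots\otimes w_d)=\Pi_1w_{\pi(1)}\otimes\dots\otimes\Pi_dw_{\pi(d)} .
$$

Then $Q_\pi Q_\pi^T=I$, and $Q_\pi Q_{\pi'}^T=0$ for $\pi\ne\pi'$. Thus $(d!)^{-1/2}\sum_\pi Q_\pi$ is a contraction. It maps $\omega_\gamma^{\otimes d}$ to $\sqrt{d!}\,\bigotimes_k\Pi_k\omega_\gamma$, so the latter function has a contractive realization.

Now take the Kronecker product of (2) over all $j$. Up to a permutation of tensor factors, each of the two outer vectors is the product of $\bigotimes_k\Pi_k\omega_\gamma$ over $2n$ groups. By Lemma 2(a), $(d!)^{2n}\prod_jq_j$ has a contractive realization. The claim follows from $(d!)^{2n}\ge(d/e)^{2m}$. ∎

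For Part (II) we construct a linear functional which is large on $\psi$ and small on products of short contractive pieces.

**Notation.** A *slot* is a pair $\sigma=(j,l)$ with $j\in[m]$ and $0\le l\le4$. A group $\gamma$ of the $l$th partition *owns* the $d$ slots $(j,l)$, $j\in\gamma$. Let $I_\sigma\subseteq[N]$ index the variables $v_j$ if $\sigma=(j,0)$, and the variables $z_\gamma$ if $\gamma$ owns $\sigma$.

The entries of all $v_j$ and $\zeta_{j,l}$ form a linear coordinate system on $\mathbb R^N$, in which

$$
\frac{\partial}{\partial\zeta_{j,l}(a)}=\sum_iW_{j,l}(a,i)\frac{\partial}{\partial z_\gamma(i)} .
$$

Put

$$
L_j=\frac1{D^2}\sum_{a,b}\frac{\partial^5}{\partial v_j(a,b)\,\partial\zeta_{j,1}(a)\,\partial\zeta_{j,2}(b)\,\partial\zeta_{j,3}(a)\,\partial\zeta_{j,4}(b)},\qquad L=\prod_{j=1}^mL_j .
$$

In these coordinates the $q_j$ depend on disjoint sets of variables, and $L_jq_j=1$. Therefore

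$$
L\psi=d^{2m}. \tag{3}
$$

In the original coordinates, $L_j=\sum\tau_j(i_0,\dots,i_4)\,\partial_{i_0}\cdots\partial_{i_4}$, where $i_l$ ranges over $I_{(j,l)}$. Identifying $i_0$ with a pair $(a,b)$, we have

$$
\tau_j=\frac{W_{j,1}(a,i_1)W_{j,3}(a,i_3)}{D}\cdot\frac{W_{j,2}(b,i_2)W_{j,4}(b,i_4)}{D}. \tag{4}
$$

The two *triples* of $j$ are $\{(j,1),(j,0),(j,3)\}$ and $\{(j,2),(j,0),(j,4)\}$. Given an ordering of the five slots of $j$, a triple is *off-center* if $(j,0)$ does not lie between its other two slots.

**Lemma 4.** Suppose that $h$ triples are off-center in the ordering $(j,l_1),\dots,(j,l_5)$. Then

$$
\tau_j(i_0,\dots,i_4)=D^{-h/2}K_{j,1}(i_{l_1})\cdots K_{j,5}(i_{l_5})
$$

for some contractions $K_{j,k}(i)$ whose sizes do not depend on $i$.

*Proof.* Consider the unit vectors $w(i)=D^{-1/2}W_{j,1}(\cdot,i)$ and $w'(i)=D^{-1/2}W_{j,3}(\cdot,i)$, and the orthogonal matrix $O(i)=\operatorname{diag}(W_{j,1}(\cdot,i))$. The first fraction in (4) equals

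$$
w(i_1)^T\,(\varepsilon_a\varepsilon_a^T)\,w'(i_3)=D^{-1/2}\,\varepsilon_a^T\,O(i_1)\,w'(i_3).
$$

Transposing, and exchanging the roles of $i_1$ and $i_3$, gives a factorization into contractions for each of the six orderings of the first triple. The factor $D^{-1/2}$ appears in the four off-center orderings. The second fraction is treated in the same way. Extend each factorization to five factors by inserting identity matrices at the positions of the other two slots, and take the Kronecker product of the two. ∎

A *chain* is a polynomial $g(p)=\xi^T\Delta_p(F\Delta_p)^{5n-1}\eta$, where $\xi,F,\eta$ are real or complex and have norm at most $1$. Writing $\Delta_p=\sum_ip_iE_i$, define its *word coefficients* by

$$
g[i_1\cdots i_{5n}]=\xi^TE_{i_1}FE_{i_2}\cdots FE_{i_{5n}}\eta .
$$

For square contractions $X_1,\dots,X_N$ of a common size, which need not commute, put

$$
g(X)=\sum g[i_1\cdots i_{5n}]\,X_{i_1}\cdots X_{i_{5n}} .
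$$

This matrix is a product of factors $\xi^T\otimes I$, $\sum_iE_i\otimes X_i$, $F\otimes I$ and $\eta\otimes I$, all of which are contractions. Hence

$$
\|g(X)\|\le1. \tag{5}
$$

Finally, put

$$
Z=\sum_\chi\ \prod_\gamma\prod_{\beta\in[d]}|\gamma\cap\chi^{-1}(\beta)|!\ ,
$$

where $\chi$ ranges over the maps $[m]\to[d]$ whose fibers have at most $5n$ elements.

**Lemma 5.** Any chains $g_1,\dots,g_d$ satisfy $|L(g_1\cdots g_d)|\le120^m(2e)^{4m}Z$.

*Proof.* A *schedule* is a tuple $(w_1,\dots,w_d)$ of ordered lists of $5n$ slots, in which every slot occurs exactly once. By the Leibniz rule,

$$
L(g_1\cdots g_d)=\sum_{(w_1,\dots,w_d)}\ \sum_{\mathbf i\in\prod_\sigma I_\sigma}\ \prod_j\tau_j(i_{(j,0)},\dots,i_{(j,4)})\prod_\beta g_\beta[(i_\sigma)_{\sigma\in w_\beta}]. \tag{6}
$$

The *assignment* of a schedule is the map $\varphi$ which sends each slot to the index of its list. Put two schedules in the same *class* if they have the same assignment and, for each $j$, those slots of $j$ which share a list occur in the same relative order. There are at most $120^m$ classes with a given assignment.

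Call $(j,l)$ *displaced* if $\varphi(j,l)\neq\varphi(j,0)$, and let $\nu$ be the number of displaced slots. Let $k_{\gamma\beta}$ be the number of slots owned by $\gamma$ which $\varphi$ sends to $\beta$. We first show that the contribution $\kappa$ of one class to (6) satisfies

$$
|\kappa|\le d^{-2\nu}\prod_{\gamma,\beta}k_{\gamma\beta}^{\,k_{\gamma\beta}},\qquad 0^0=1. \tag{7}
$$

*Step 1: ordering the lists.* Concatenating the lists in an order $\beta_1,\dots,\beta_d$ induces an ordering of the five slots of each $j$. These orderings are the same throughout the class. Conversely, every schedule with assignment $\varphi$ which induces these orderings belongs to the class.

Choose the order of the lists uniformly at random, and consider a triple which is not contained in a single list. There are three cases.

- If its two slots other than $(j,0)$ share a list, it is always off-center.
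- If $(j,0)$ shares a list with exactly one of them, it is off-center with probability $1/2$.
- If it meets three lists, it is off-center with probability $2/3$.

Every displaced slot lies in such a triple, and a triple contains at most two displaced slots. So there are at least $\nu/2$ such triples. We can therefore fix an order $\beta_1,\dots,\beta_d$ for which the total number $h$ of off-center triples is at least $\nu/4$.

*Step 2: test matrices.* Apply Lemma 4 to each $j$ with the induced ordering. Write $K_{j,k}(i):\mathcal H_{j,k}\to\mathcal H_{j,k-1}$, where $\mathcal H_{j,0}=\mathcal H_{j,5}=\mathbb R$, and put

$$
\mathcal H=\bigotimes_{j=1}^m\ \bigoplus_{k=0}^5\mathcal H_{j,k}.
$$

Let $\Omega_0$ and $\Omega_5$ be the tensor products of the vectors $1\in\mathcal H_{j,0}$ and $1\in\mathcal H_{j,5}$, respectively.

If $\sigma$ is the $k$th slot of $j$ and $i\in I_\sigma$, define a contraction $T_\sigma(i)$ on $\mathcal H$ which acts only on the $j$th tensor factor. There it equals $K_{j,k}(i)$ on $\mathcal H_{j,k}$ and vanishes on the other summands.

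Consider a product of $5m$ of these matrices, multiplied by $\Omega_0^T$ on the left and by $\Omega_5$ on the right. The result is zero unless each slot occurs exactly once and the slots of every $j$ occur in the induced ordering. In that case it equals $D^{h/2}\prod_j\tau_j$.

Let $X^\beta_i$ be the average of $T_\sigma(i)$ over the slots $\sigma$ with $\varphi(\sigma)=\beta$ and $i\in I_\sigma$, and let $X_i^\beta=0$ if there is no such slot. The average has $k_{\gamma\beta}$ terms if $i$ indexes an entry of $z_\gamma$, and at most one term otherwise. Expanding the product and using Step 1, we obtain

$$
\Omega_0^T\,g_{\beta_1}(X^{\beta_1})\cdots g_{\beta_d}(X^{\beta_d})\,\Omega_5
=\kappa\,D^{h/2}\prod_{\gamma,\beta}k_{\gamma\beta}^{-k_{\gamma\beta}} .
$$

By (5), the left-hand side has modulus at most $1$. Since $D^{h/2}\ge D^{\nu/8}=d^{2\nu}$, this proves (7).

*Step 3: summation.* Put $\chi(j)=\varphi(j,0)$. The fibers of $\chi$ have at most $5n$ elements. The number $k_{\gamma\beta}$ is at most $d$, and it exceeds $|\gamma\cap\chi^{-1}(\beta)|$ by at most the number of displaced slots which it counts. Using $k^k\le e^kk!$ and $\sum k_{\gamma\beta}=4m$, we get from (7)

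$$
|\kappa|\le e^{4m}d^{-\nu}\prod_{\gamma,\beta}|\gamma\cap\chi^{-1}(\beta)|!\,.
$$

For fixed $\chi$, the sum of $d^{-\nu}$ over all assignments is at most $(1+(d-1)/d)^{4m}\le2^{4m}$. Summing over the classes and over $\chi$ completes the proof. ∎

**Lemma 6.** The four partitions can be chosen so that $Z\le d^m(20e)^{4m}$.

*Proof.* Choose the partitions independently and uniformly, with labeled groups. Fix $\chi$, and let $m_\beta\le5n$ be the sizes of its fibers. For one partition, the probability that the $n\times d$ table $(|\gamma\cap\chi^{-1}(\beta)|)$ equals a given feasible table $(t_{\gamma\beta})$ is

$$
\frac{(d!)^n\prod_\beta m_\beta!}{m!\,\prod_{\gamma,\beta}t_{\gamma\beta}!}.
$$

A table has $m$ nonnegative integer entries with sum $m$, so there are at most $4^m$ tables. Hence

$$
\mathbb E\prod_{\gamma,\beta}t_{\gamma\beta}!\ \le\ 4^m\,\frac{(d!)^n\prod_\beta m_\beta!}{m!}\ \le\ 4^m\,\frac{d^m(5n)^m}{(m/e)^m}=(20e)^m .
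$$

The four partitions are independent, and there are at most $d^m$ maps $\chi$. Thus $\mathbb EZ\le d^m(20e)^{4m}$. ∎

*Proof of Lemma 1 (II).* Choose the partitions as in Lemma 6. Since $120(40e^2)^4<250^5$, Lemma 5 gives

$$
|L(g_1\cdots g_d)|\le(250^5d)^m \tag{8}
$$

for all chains. Given a contractive realization of $c\psi$ of dimension $r$, comparison of the terms of degree $5m$ yields

$$
c\psi=H\,YF\,YF\cdots FY\,G,\qquad Y=\Delta_p(F\Delta_p)^{5n-1},
$$

with $d$ copies of $Y$. Replace each of the $d-1$ separating matrices $F$ by $\sum_{a=1}^r(F\varepsilon_a)\varepsilon_a^T$. This writes $c\psi$ as a sum of $r^{d-1}$ products of $d$ chains. By (3) and (8),

$$
|c|\,d^{2m}\le r^{d-1}(250^5d)^m,
$$

which implies the claim. ∎

*Proof of Theorem 1.* On $[-\lambda,\lambda]^N$ we have $|\psi|\le\lambda^{5m}$, and $\psi(\mathbf 1)=1$. Hence the stability margin is $1$.

Every realization $(F,G,H)$ of $\psi$ gives an LFT which represents $\Sigma_{d,n}$, with $n_x=1$ and $\mathsf A_1=\left[\begin{smallmatrix}0&H\\G&F\end{smallmatrix}\right]$.

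**Part 1** This follows from Lemma 1(I).

**Part 2** Let $\lambda=e^{-2/5}>2/3$. The function $\psi(\lambda p)=e^{-2m}\psi(p)$ has a contractive realization. Dividing its matrices $F$ and $H$ by $\lambda$ gives a realization of $\psi$ for which $\mathsf A_\lambda$ is a contraction. Now apply Lemma 2(c).

**Part 3** Let $\mathcal M$ be stable at level $\lambda$. After the block-diagonal similarity $P^{1/2}$, the matrix $\mathsf A_\lambda$ is a contraction. The system $\Sigma_{d,n}$ is reachable and observable, so Lemma 3 gives a unit vector $Q$ with $Q^T\mathscr A(p)Q=\psi(p)$. Hence $\psi(\lambda p)=\lambda^{5m}\psi(p)$ has a contractive realization of dimension at most $\dim\mathcal M$. By Lemma 1(II),

$$
\lambda^{5m}\le(\dim\mathcal M)^d\,(250^5/d)^m .
$$

Taking the root of order $5m=5dn$ finishes the proof. ∎

*Proof of Theorem 2.* We truncate a contractive realization of unknown dimension, and then realize the truncation error exactly.

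*Step 1: normalization.* By rescaling $p$ we may assume $\lambda=1$. After a block-diagonal similarity, the stable LFT has $\|\mathsf A_1\|<1$. Multiplying its inputs and outputs by a small constant makes its whole realization matrix a strict contraction. These scalings are undone at the end and do not affect the dimension.

Let $\Phi$ be the reduced system matrix from Lemma 3. It has a contractive realization, and $K=\Phi(0)$ satisfies $\|K\|<1$. Applying Lemma 3 to the small LFT shows that $\Phi$ has at most $2s$ columns and also has a realization of dimension at most $s$.

Consider the Möbius map

$$
\mu_K(\Psi)=K+(I-KK^T)^{1/2}\,\Psi(I+K^T\Psi)^{-1}(I-K^TK)^{1/2},
$$

whose inverse is $\mu_{-K}$. Both maps are of the form in Lemma 2(b), with an orthogonal coefficient matrix. Thus $\Psi=\mu_{-K}(\Phi)$ satisfies $\Psi(0)=0$, has a contractive realization $(F,G,H)$, and has a realization of dimension at most $s$.

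It suffices to find a contractive realization of $\Psi(\theta p)$ of the stated dimension. Indeed, $\mu_K$ turns it into a contractive realization of $\Phi(\theta p)$, and Lemma 2(c) then gives $\rho\ge\theta$.

*Step 2: truncation.* Write $\Psi=\sum_{k\ge1}\Psi_k$, where $\Psi_k=H\Delta_p(F\Delta_p)^{k-1}G$. Let $T$ be an integer to be chosen below. Let $V$ be the $T\times T$ nilpotent shift, and put $w=\sqrt{1-\theta^2}\,(1,\theta,\dots,\theta^{T-1})^\top$. For every orthogonal matrix $O$,

$$
\begin{bmatrix}0&H\otimes I\\G\otimes I&F\otimes O\end{bmatrix}
=\begin{bmatrix}I\otimes O^{-1}&0\\0&I\end{bmatrix}
\begin{bmatrix}0&H\otimes I\\G\otimes I&F\otimes I\end{bmatrix}
\begin{bmatrix}I&0\\0&I\otimes O\end{bmatrix}
$$

is a contraction. The matrix $V$ is the average of two signed cyclic shifts, and $\|w\|\le1$. Hence $(F\otimes V,\,G\otimes w,\,H\otimes w^\top)$ is a contractive realization of the polynomial

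$$
\widetilde\Psi=\sum_{k=1}^T(w^\top V^{k-1}w)\,\Psi_k .
$$

Put $B=\binom{N+s+2T}{N}$. The internal signal $(I-(F\Delta_p)\otimes V)^{-1}(G\otimes w)$ is a polynomial of degree less than $T$ with at most $2s$ columns. In each of the $N$ blocks, its columns therefore stay in a fixed subspace of dimension at most $2sB$. Orthogonal compression to these subspaces preserves the loop equations, the output and contractivity. So $\widetilde\Psi$ has a contractive realization of dimension at most $2sNB$.

Since $w^\top V^kw=\theta^k-\theta^{2T-k}$ for $0\le k\le T$, the error has the form

$$
E(p):=\Psi(\theta p)-\theta\widetilde\Psi(p)=\sum_{k\ge1}c_k\Psi_k(p),\qquad 0\le c_k\le\theta^{\max(k,T)} .
$$

*Step 3: estimates.* For a power series $f=\sum_\alpha f_\alpha p^\alpha$, put $\|f\|_1=\sum_\alpha\|f_\alpha\|$. This norm is submultiplicative. Let $t=\theta^{1/3}$ and $b=(1-t)^{-s}$, so that $\sum_\alpha t^{|\alpha|}\le b$. By the Cauchy estimates, the coefficients of $\Psi$ have norm at most $1$. Hence

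$$
\|E\|_1\le t^Tb .
$$

Let $q$ be the least common denominator of the entries of $\Psi$, normalized by $q(0)=1$. The small realization shows that $q$ and $q\Psi$ have degree at most $s$. The contractive realization shows that $q$ has no zeros in the open unit polydisk.

For $p$ in the closed unit polydisk, $z\mapsto q(zp)$ is thus a product of at most $s$ factors $1-az$ with $|a|\le1$. It follows that $|q|\le2^s$ on the unit polydisk, and $|1/q|\le b$ on the polydisk of radius $t$.

Put $q_\theta(p)=q(\theta p)$. By the Cauchy estimates, $\|q_\theta\|_1\le2^sb$, and the coefficient of $p^\alpha$ in $1/q_\theta$ has modulus at most $bt^{2|\alpha|}$. The Taylor polynomial $R$ of degree $T$ of $1/q_\theta$ therefore satisfies

$$
\|R\|_1\le b^2,\qquad \|1/q_\theta-R\|_1\le t^Tb^2 .
$$

Define $U=1-q_\theta R$ and $Y=q_\theta RE$. Both are polynomials of degree at most $s+2T$, and

$$
E=\frac{Y}{1-U},\qquad \|U\|_1,\ \|Y\|_1\le2^sb^4t^T .
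$$

Choose $T=O(s)$, with a constant depending only on $\theta$, so that the last bound is at most $(1-\theta)/2$.

*Step 4: realizing the error.* A polynomial $f$ with $\|f\|_1\le1$ is a convex combination of monomials multiplied by constant contractions. By Lemma 2(a), both $2Y/(1-\theta)$ and $2UI$ have contractive realizations of dimension at most $2s(s+2T)B$.

Apply Lemma 2(b) to $2UI$, with all four blocks $K_{ij}$ equal to $I/2$. This gives a contractive realization of $\frac12(1-U)^{-1}I$. Multiplying by $2Y/(1-\theta)$, we obtain one of $E/(1-\theta)$. Finally,

$$
\Psi(\theta p)=\theta\,\widetilde\Psi(p)+(1-\theta)\,\frac{E(p)}{1-\theta}
$$

is a convex combination. The total dimension, including the states, is $O(s(s+T)B)$, as required. ∎

*Proof of Corollary 1.* **(I)** Fix $d$ with $250(2/d)^{1/5}<\delta$, and take $n=\lfloor s/(3d^{34})\rfloor$. By Part 3 of Theorem 1, $\rho(\mathcal M)\ge\delta$ forces $\dim\mathcal M>2^n$. The upper bound follows from Part 2 and Theorem 2, since $\delta<e^{-2/5}$.

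**(II)** Take $n=\lceil\log_2r\rceil$, and let $d$ be the largest power of $4$ with $3d^{34}n\le s$. For large $C$ we have $d\ge4$, and $d\ge\frac14(s/(3n))^{1/34}$. Part 3 gives $\rho(\mathcal M)\le250(2/d)^{1/5}$ whenever $\dim\mathcal M\le r$. ∎

## V. Conclusions

For the small-gain test with constant $D$-scalings, no FALPV-to-LFT transformation with an uncertainty block made of the shift and repeated scheduling variables can guarantee both subexponential dimension and bounded loss of the certifiable margin. The worst-case dimension is $2^{\Theta(s)}$, and the lower bound already occurs for systems with one state and polynomial dependence. We leave open the best exponent in Corollary 1(II), and whether comparable lower bounds hold for multipliers which exploit that the scheduling variables are real.
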